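# Per-Sample Adaptive Targets Can Make Gradient Boosting Diverge: A Tree Counterexample and a Sharp 1 − Θ² Law

Claude

*Autonomous unpublished manuscript*

## Abstract

İlhan's multi-sequence framework for gradient boosting includes two adaptive methods, Adam-SPA-GBM and Adam–Schedule-Free GBM, which divide each residual by its own running root mean square. We show that this step destroys the weak-to-strong guarantee of boosting, even for the squared loss.

For either method, any positive second-moment decay, any averaging parameters and any tree depth of at least six, we construct a finite, exactly fittable dataset on which the training loss of greedy regression trees tends to infinity. One dataset serves for every learning rate in (0, 1], provided the stabilizer ε is sufficiently small relative to the step. Classical boosting converges linearly on the same data.

We then determine how much of the guarantee survives for constant-step Adam-SPA-GBM. If the weak learners span all label vectors with minimal cosine angle Θ, at most a fraction 1 − Θ² of the residuals can diverge. For nontrivial averaging and small ε, every smaller fraction is reached by some class with exact least-squares fits. Error correction repairs this method, which then approximately minimizes the absolute error rather than the squared error.

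*Keywords:* gradient boosting, adaptive targets, Adam, regression trees, minimal cosine angle, divergence.

# Chapter 1

# Introduction

Gradient boosting rests on a weak-to-strong guarantee. If the weak learner always finds a direction whose cosine with the residual is at least Θ > 0, the squared training error converges linearly to zero [2–4].

İlhan [1] adds iterate averaging to boosting and then normalizes the residuals sample by sample, in the manner of Adam [7]. These adaptive variants give the best results on several benchmarks in [1]. The analysis there concerns only the non-adaptive method, which leaves open how far a guarantee can be extended.

Normalization might seem able to do no more than slow boosting down. The targets are bounded, they have the signs of the residuals, and every fit is positively correlated with them. However, a sample fitted to within one step can produce a larger target than a sample with an enormous error. We show that nearly fitted samples can control the weak learner forever while other predictions are driven away from their labels.

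We prove three results.

1. **Divergence with greedy trees (Theorem 1).** For both adaptive methods and every depth D ≥ 6, there is a dataset on which the root mean squared error grows in proportion to the sum of the step sizes. The dataset depends on the other hyperparameters but not on the learning rate η ∈ (0, 1]. The stabilizer must be small relative to the smallest step. With ε = 0, decaying steps such as η/√(t+1) are covered for Adam-SPA-GBM.

2. **The exact extent of the failure (Theorem 2).** For Adam-SPA-GBM with constant step, averaging coefficient c ∈ (0, 1), small ε/η and weak learners spanning all label vectors, the supremum of the fraction of diverging residuals is 1 − Θ². The lower bound satisfies Assumptions 1–4 of [1], so these assumptions give no convergence theorem for any Θ < 1.

3. **What can be recovered (Theorem 3).** With error correction, or with Θ = 1, the time-averaged mean absolute error of constant-step Adam-SPA-GBM is asymptotically within O(η + ε) of optimal.

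# Chapter 2

# The Limits of Per-Sample Adaptive Targets

We first build a small system of samples that keeps itself in motion. We then embed it in a dataset for greedy trees, and in a weak-learner class of any prescribed strength Θ < 1.

## 2.1 Background

### 2.1.1 Adaptive Multi-Sequence Boosting

We use the squared loss on N samples with labels y, and identify functions with vectors in ℝᴺ. Fix the second-moment decay β ∈ (0, 1), called β₂ in [1], and put

$$Z_t=\sum_{k=0}^t\beta^k,\qquad S=(1-\beta)^{-1/2}.$$

Both methods start with $F_0=G_0$ equal to the mean label. In round t they compute, coordinatewise,

$$r_t=y-(1-\omega)G_t-\omega F_t,\qquad \hat v_t=\frac1{Z_t}\sum_{k=0}^t\beta^{t-k}r_k^2,\qquad s_t=\frac{r_t}{\sqrt{\hat v_t}+\epsilon_t},$$

with 0/0 = 0. They fit a weak learner $h_t$ to the target $s_t$ and set

$$G_{t+1}=G_t+\eta_th_t,\qquad F_{t+1}=(1-c_{t+1})F_t+c_{t+1}G_{t+1},\qquad \eta_t=\eta\zeta_t .$$

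**Adam-SPA-GBM** [1, Algorithm 3] has ω = 1 and $\epsilon_t=\epsilon$. We take $c_t=c\in(0,1]$ constant, as in the experiments of [1]. There $\zeta_t=1$. We also allow any profile $\zeta_t\in(0,1]$ with $\zeta_{t+1}/\zeta_t\to1$ and $\sum\zeta_t=\infty$.

**Adam-SF-GBM**, the schedule-free method [1, Algorithm 5], has ω ∈ [0, 1) and

$$\zeta_t=\min\Big(1,\frac{t+1}{T_{\rm warmup}}\Big),\qquad \epsilon_t=\frac{\epsilon}{\sqrt{1-\beta^{t+1}}},\qquad c_{t+1}=\frac{\zeta_t^2(1-\beta^{t+1})}{\sum_{k\le t}\zeta_k^2(1-\beta^{k+1})}.$$

We have moved its bias correction from the step into the target. This changes nothing, because fitting commutes with positive scaling.

### 2.1.2 Related Work

**Failure of boosting.** The closest result is due to Grubb and Bagnell [3]. On the nonsmooth objective $2|f(x_1)|+|f(x_2)|$, coordinate learners keep working on the first sample and never correct the second. The idea that oscillating samples can occupy a weak learner is theirs, as is the remedy of carrying fitting errors forward. Lu et al. [5] show that uncorrected Nesterov boosting can diverge. Zozoulenko et al. [6] exhibit divergence of unregularized Newton boosting numerically.

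**Failure of Adam.** The counterexamples of Reddi et al. [8] and Zhang et al. [9] use losses that change between steps. Two-cycles of Adam on quadratics appear in [10, 11], and we use such a cycle in Lemma 5.

**Position of the present results.** Our examples have a fixed loss of condition number one and no sampling. Theorem 1 needs no momentum, since it allows c = 1. In contrast to the stall in [3], the loss is unbounded and the learner is the usual greedy tree. We know of no earlier sharp bound on the fraction of samples that can be lost.

## 2.2 Methods

### 2.2.1 Setup and Notation

Write $g_t=y-G_t$ and $f_t=y-F_t$. On ℝᴺ we use $\langle x,x'\rangle=\frac1N\sum x_ix_i'$ and $\|x\|_1=\frac1N\sum|x_i|$. Let $\mathcal F$ be the span of the weak learners, assumed to contain the constants, and let Π be the orthogonal projection onto it.

**Definition 1 (Weak learner).** A learner is *Θ-weak* if its fit $h\in\mathcal F$ to any target z satisfies

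$$\langle z,h\rangle=\|h\|^2\ge\Theta^2\|\Pi z\|^2 .$$

This implies $\|\Pi z-h\|^2\le(1-\Theta^2)\|\Pi z\|^2$. Exact least squares over a scalable class with minimal cosine angle at least Θ is Θ-weak [1, Lemma 2].

A *greedy tree of depth D* splits each node of depth less than D on a feature that most reduces the squared error. Each leaf predicts its mean target. Ties may be broken arbitrarily throughout.

**Weighted coordinates.** We describe examples by coordinates i with labels $y_i$ and rational weights $w_i>0$, using the inner product $\sum w_ix_ix_i'$. To obtain a dataset, replace coordinate i by $Mw_i$ samples with label $y_i$, for a suitable integer M. Give each sample a *twin* with label $-y_i$.

A vector x then stands for the function equal to $x_i$ on these samples and $-x_i$ on their twins. Such functions form a subspace $\mathcal U$. We have $F_0=0$, and the targets stay in $\mathcal U$ as long as the fits do. We identify a coordinate, or a set of coordinates, with its indicator vector.

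**Patterns.** A *pattern* is a list of two or three vectors $d^1,d^2,d^3$ with entries in {0, ±1} and disjoint supports. An absent $d^3$ is read as zero in sums. Projecting a target s onto the pattern gives each vector d the *coefficient* $\langle s,d\rangle/\|d\|^2$. The *gain* of a subspace is the squared norm of the projection of s onto it.

A *phase* is a family of patterns with the same $d^1$ and the same supports. Its *score* is $\langle s,d^1\rangle/\|d^1\|$.

### 2.2.2 Key Lemmas

For Adam-SPA-GBM, with $r_{-1}=r_0$, the updates give

$$r_{t+1}-r_t=(1-c)(r_t-r_{t-1})-c\eta_th_t,\qquad r_{t+1}-g_{t+1}=(1-c)(r_t-g_t+\eta_th_t).\tag{2.1}$$

Thus a uniform bound $\|\eta_th_t\|\le V$ implies

$$\|r_{t+1}-r_t\|\le V,\qquad\|r_t-g_t\|\le V(1-c)/c.\tag{2.2}$$

**Lemma 1 (Size of the targets).** *Let $\xi_t=|\sqrt{\hat v_t}-|r_t||$.*

*(a) We have $|s_{it}|\le\sqrt{Z_t}\le S$. If $r_t=O(t)$, then $\limsup_T\frac1T\sum_{t<T}s_{it}^2\le1$ for each i.*

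*(b) Coordinatewise, $s_tr_t\ge|r_t|-\xi_t-\epsilon_t$. If $\|r_{k+1}-r_k\|\le V$ for all k < t, then $\|\xi_t\|\le2S^2V$. The last statement also holds for a single coordinate.*

*Proof.* The first bound follows from $\hat v_t\ge r_t^2/Z_t$. For the second we use a standard telescoping argument (cf. [12]). Put $v_t=(1-\beta^{t+1})\hat v_t=\beta v_{t-1}+(1-\beta)r_t^2$. Once $v_{t-1}>0$,

$$s_t^2\le\frac{r_t^2}{v_t}=1+\frac\beta{1-\beta}\Big(1-\frac{v_{t-1}}{v_t}\Big)\le1+\frac\beta{1-\beta}\log\frac{v_t}{v_{t-1}} .$$

Sum over t and use $v_T=O(T^2)$.

The first claim in (b) follows from $r^2/(|r|+x)\ge|r|-x$. Minkowski's inequality gives $\xi_t^2\le Z_t^{-1}\sum_k\beta^k(r_{t-k}-r_t)^2$. Finally, $Z_t^{-1}\sum_{k\le t}\beta^kk^2\le\beta(1+\beta)/(1-\beta)^2\le2S^4$. □

The next lemma lets us treat both methods and all step sizes together.

**Lemma 2 (Normal form).** *Fix a method, its parameters other than η and ε, and δ > 0. There are $t_*,Y_*,\epsilon_*>0$ with the following properties whenever η ≤ 1 and $\epsilon\le\epsilon_*\inf_t\eta_t$. Consider a coordinate whose fits are bounded by 2S.*

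*(a) If $|r_t|\ge Y_*$, then $|s_t-\operatorname{sign}r_t|\le\delta$.*

*(b) Suppose its label is zero and it does not move before round $t_*$. Then it has rescaled variables g, r, A that obey, up to additive errors of at most δ,*

$$g_{t+1}=g_t-h_t,\qquad r_{t+1}=(1-c)r_t+cg_{t+1},\qquad A_{t+1}=\beta(A_t+r_t^2),\tag{2.3}$$

*for as long as $|g|,|r|\le2S$. Here c = 1 for Adam-SF-GBM. For $t\ge t_*$,*

$$s_t=\frac{\sqrt{Z_t}\,r_t}{\sqrt{A_t+r_t^2}+\epsilon_t'},\qquad S-\delta\le\sqrt{Z_t}\le S,\qquad0\le\epsilon_t'\le\delta .$$

*Proof.* (a) The increments of r are bounded independently of η. For Adam-SPA-GBM this is (2.2). For Adam-SF-GBM it follows from $f_{t+1}-f_t=c_{t+1}(g_{t+1}-f_t)$, where $c_{t+1}=O(1/t)$ and $|g_{t+1}-f_t|\le2S(t+1)$. Lemma 1(b) now bounds $\xi_t$.

(b) Before rescaling, let $A_t=\sum_{k<t}\beta^{t-k}r_k^2$. For Adam-SPA-GBM, divide $g_t,r_t$ by $\eta_t$ and $A_t$ by $\eta_t^2$. The errors tend to zero because $\eta_{t+1}/\eta_t\to1$.

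For Adam-SF-GBM, after warmup,

$$r_{t+1}=r_t-(1-\omega)\eta h_t+\omega c_{t+1}(g_{t+1}-f_t).$$

Substituting $g_{t+1}=(r_{t+1}-\omega f_{t+1})/(1-\omega)$ into the averaging step shows that $f_{t+1}$ is a convex combination of $f_t$ and $r_{t+1}$. Hence $|f_t|$ and $|g_t|$ are at most $\frac2{1-\omega}\max_{k\le t}|r_k|$. Rescale by $(1-\omega)\eta$, and let the rescaled r serve as both r and g in (2.3). The error is O(1/t). □

### 2.2.3 A Self-Sustaining Cycle

A target is close to ±S only when the residual has just grown by a large factor. We pass such a jump around a ring of samples. Each sample receives a tiny push, then a large push, then the opposite large push. The large pushes also move a light sample away from its label.

Let Q be a large integer and put

$$\tau=Q^{-10},\quad\lambda=Q^{-16},\quad\delta=Q^{-50},\quad J=Q^7,\quad P=2Q^9+1,\quad\alpha=\frac{2S-1/Q}{2+1/Q}.$$

In this construction, O and o refer to Q → ∞, with constants depending only on β and c. Apply Lemma 2 with this δ and take $Y\ge Y_*+4S$. The *cycle* has the following coordinates.

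| Coordinates | Labels | Weights |
|---|---|---|
| relays $a_k$, $k\in\mathbb Z_P$ | 0 | 1 |
| reservoirs $u_k$, $k\in\mathbb Z_P$ | Y | 1/Q |
| one more coordinate $u_*$ | Y | $w_*$ |
| ballast B (three coordinates) | Y, −Y, 0 | $Q^{18}/2,\ Q^{18}/2,\ 1$ |
| ballast B′ (three coordinates) | Y, −Y, 0 | $Q^{24}/2,\ Q^{24}/2,\ 1$ |

Choose the rational weight $w_*=O(1/Q)$ so that $(S-w_*)/(1+w_*)=\alpha-\tau+O(\delta)$.

*Phase k* consists of the following patterns, one for each $\sigma\in\{\pm1\}^{J+2}$:

$$d^1=a_k-a_{k-1}-u_k,$$

$$d^2=\sum_{j=1}^{Q^9}u_{k+j}-a_{k+1}+\sigma_0B,\qquad d^3=\sum_{j=1}^{Q^9}u_{k-j}+\sum_{j=2}^{J+1}\sigma_ja_{k+j}+\sigma_1B'.$$

The *entry phase* is phase 1 with $d^1$ replaced by $a_1-u_*$.

Renumber the rounds so that round 0 is some round $t_0\ge t_*$. The cycle is *launched* if none of its coordinates moves earlier, and round 0 gives every relay the fit $-\lambda(1+o(1))$ and its other coordinates fits O(λ).

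The *designated phase* is the entry phase in round 1, and phase n mod P in round n ≥ 2. A round is *regular* if the fit on the cycle is the projection onto a pattern of the designated phase that maximizes $\langle s,d^2+d^3\rangle$.

**Lemma 3 (The cycle persists).** *Let Q be large. Suppose the cycle is launched and rounds 1, …, n − 1 are regular. Then in round n:*

*(i) The designated score is at least 0.9S. It exceeds the absolute score of every other phase by a positive constant independent of Q and n.*

*(ii) In every pattern, $d^2$ and $d^3$ have coefficients τ(1 + o(1)) and λ(1 + o(1)), and gains o(1).*

*If all rounds are regular, then in the original time and units $f_t(u_k)\ge\kappa\sum_{j<t}\eta_j$, with κ > 0 independent of η and t. These conclusions persist if $d^1$ receives an extra term, supported outside the cycle, that changes $\langle s,d^1\rangle$ and $\|d^1\|^2$ by O(δ).*

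*Proof.* We establish the following four statements together, by induction on the round.

**(1) The small steps.** Suppose the coordinates with labels ±Y have residuals of their original signs and of size at least $Y_*$. By Lemma 2(a),

$$\langle s,d^2\rangle=Q^8+O(1),\qquad\langle s,d^3\rangle=Q^8+O(Q^7).$$

The squared norms are $Q^{18}(1+o(1))$ and $Q^{24}(1+o(1))$, which gives (ii). In a regular round, each $\sigma_j$ is the sign of the total weighted target of its relay or ballast, whenever that total is nonzero.

**(2) Large residuals stay large.** Once in every P rounds, a reservoir receives the fit −α + o(1), by (3) below. Its other fits total O(Pτ) = o(1) in that time. Enlarging $t_*$, we may assume that $\eta_t$ varies by a factor 1 + o(1) over P rounds.

Thus $g_t(u_k)$ never falls below Y − 1, and it grows in proportion to $\sum_{j<t}\eta_j$. The same holds for its average $f_t(u_k)$. Indeed, $f_t\ge cg_t$ for Adam-SPA-GBM, and the unnormalized averaging weights tend to one for Adam-SF-GBM. After the launch, $u_*$ only moves away from its label.

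The three coordinates of a ballast move together, in steps O(τ). For its zero-label coordinate, (2.3) gives |r − g| = O(τ). If 1/2 ≤ |g| ≤ 1, its target has the sign of g and is bounded away from zero independently of Q. The two heavy coordinates contribute only $O(Q^{24}\delta)$ to the total target, so the next step reduces |g|. Hence |g| ≤ 1 always, and the heavy coordinates stay far from their labels.

**(3) One lap of a relay.** Relay $a_m$ belongs to $d^3$ in rounds m − J − 1, …, m − 2, which we call its *window*. It enters the window with g = O(τ) and |r − g| ≤ 3λ/c. The second bound persists in the window, by (2.3).

When |g| > 3λ/c, the target therefore has the sign of g, and |g| drops by λ(1 + o(1)). Otherwise the next value of |g| is at most 5λ/c. Since τ/λ = o(J), the window ends with

$$|g|\le5\lambda/c,\qquad|r|\le8\lambda/c,\qquad A\le(9S\lambda/c)^2.\tag{2.4}$$

In the first lap, these bounds hold from the launch onward. They are the same in every lap, so errors do not accumulate between laps.

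Round m − 1 moves the relay through $d^2$. At time m it has g = τ(1 + o(1)), r = cτ(1 + o(1)) and $A=O(\lambda^2)$. Hence

$$s_m(a_m)=S+O(\lambda^2/\tau^2)=S+o(\tau).$$

Round m moves it through $d^1$. At time m + 1 it has r = −cα + O(τ) and $A=O(\tau^2)$. Hence

$$s_{m+1}(a_m)=-S+O(\tau^2).$$

The coefficient of $d^1$ is therefore α + o(τ) in every round from the second on. The pushes in rounds m and m + 1 cancel to this accuracy and leave g = τ(1 + o(1)).

In round 1 every relay has target S + o(τ), because its first nonzero residual has just appeared. The choice of $w_*$ makes the entry coefficient α − τ + o(τ). So $a_1$ is also left with g = τ(1 + o(1)).

The relay then receives zero fits for more than $Q^9$ rounds. During this time r − g decays geometrically, up to an error O(δ). The relay enters its next window as claimed.

**(4) Only two relays have targets near ±S.** Let n ≥ 2, and consider a relay other than $a_n$ and $a_{n-1}$. Put $x=\max(|g_{n-1}|,|h_{n-2}|)$. We claim that

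$$x\ge\lambda/2\qquad\text{and}\qquad|h_{n-1}|\le3x .$$

By (3), the fit in round n − 1 is of one of three kinds, and the claim holds for each:

- the second of two nearly equal large pushes;
- a window step following another window step or the launch;
- zero, or the first window step after a rest, in which case $g_{n-1}\ge\lambda(1-o(1))$.

Let $R=\max(|r_{n-1}|,|r_{n-2}|,|r_{n-3}|)$. Up to errors O(δ), equation (2.3) gives $c|g_{n-1}|\le2R$ and $c|h_{n-2}|\le4R$. Consequently

$$R\ge c\lambda/9,\qquad|r_n|\le R+2R+12R+O(\delta)\le16R,\qquad A_n\ge\beta^3R^2/2 .$$

Thus $|s_n|\le\varrho S$, where $\varrho=(1+\beta^3/512)^{-1/2}<1$.

For n ≥ 2, the designated score is $\sqrt2S+o(1)$. Every other numbered phase has absolute score at most $(1+\varrho)S/\sqrt2+o(1)$, and the entry phase at most S + o(1). For n = 1, the entry score is S + o(1) and all others are o(1). This proves (i). Every estimate tolerates the additional errors O(δ). □

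### 2.2.4 Realization by Greedy Trees

Consider finitely many phases with $\|d^1\|\ge1/2$, and fix κ > 0. Call a target with entries in [−S, S] *decisive* for a phase if:

- the score of that phase exceeds all other absolute scores by at least κ;
- $\langle s,d\rangle\ge\kappa$ for every vector d in every pattern of that phase.

**Lemma 4 (Greedy trees can follow patterns).** *For every D ≥ 6, one can add zero-label padding samples and choose binary features so that stumps span ℝᴺ and the following holds. Given a decisive target that vanishes on the padding, the greedy tree of depth D also vanishes on the padding. Elsewhere it equals the projection onto a pattern of the winning phase that maximizes $\langle s,d^2+d^3\rangle$.*

*Proof.* **Cells.** Fix a pattern π, and give each of its vectors a rational number $q_d\in(0,1)$. Each twin pair in the support of d has one member on which d = +1 and one on which d = −1. For a fraction $(1+q_d)/2$ of the pairs of each coordinate, send the positive member right and the negative member left. Do the opposite for the other pairs. Pairs outside all supports are *idle* and go left together.

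Sign and side divide the support of d into four *cells*. The mean target on a cell is $\pm\langle s,d\rangle/\|d\|^2$, according to its sign. The sum of the targets on the right is

$$\Sigma_\pi=M\sum_{d\in\pi}q_d\langle s,d\rangle .$$

Take $q_{d^1}$ close to $1/(3\|d^1\|)$ and constant within each phase. Let all other $q_d$ equal one sufficiently small number. For a decisive target, $|\Sigma_\pi|$ is then maximized exactly by the patterns in the statement. Take M so large that this maximum exceeds 2S.

**Intended trees.** Build a tree $T_\pi$ whose root separates the sides. Its next level separates the signs, and two more levels separate the vectors. Extend the path of every cell to depth D by adding sibling leaves that contain no cell. The idle samples follow one left cell and leave it at the last split.

At every internal node other than the root, *mark* a child that contains a cell. The cells of a marked child share a sign, so its target sum has absolute value at least some fixed κ′ > 0. Since D ≥ 6, every internal node of depth D − 1 is marked.

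**Features.** Introduce one feature for each internal node of each $T_\pi$. On the non-padding samples, a root feature indicates the right side. Any other feature indicates the samples entering the marked child, together with their twins. Twins are either on opposite sides or idle, so this feature splits its own node as intended.

Add H padding samples whose features have exactly the following rational distribution. Independently for each π, walk down $T_\pi$:

- At the root, choose a side fairly.
- At depth ℓ ∈ {1, …, D − 2}, take the marked child with probability $\nu_\ell\in(0,1/4)$.
- At depth D − 1, never take the marked child.

Features of visited nodes record these choices. Features of unvisited nodes are independent fair coins.

Finally, add a feature that is zero off the padding and an independent fair coin on it. For every sample, also add a copy of this feature flipped at that sample. Stumps now span ℝᴺ.

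**The greedy choices.** Suppose a node has n samples and target sum Σ. Splitting off a fraction φ of them with target sum $\Sigma_1$ reduces the squared error by

$$\frac{(\Sigma_1-\varphi\Sigma)^2}{n\varphi(1-\varphi)}.\tag{2.5}$$

All target sums are bounded independently of H and the $\nu_\ell$.

At the root, Σ = 0. Features of non-root nodes agree on twins, so they have $\Sigma_1=0$. The last group of features has $|\Sigma_1|\le S$ and φ → 1/2 as H → ∞. Root features have $\Sigma_1=\Sigma_\pi$ and φ → 1/2, with φ constant within a phase. For large H, the greedy root is therefore the root of a required $T_\pi$.

Now consider an internal node of $T_\pi$ at depth ℓ ≥ 1. The features of its ancestors are constant there. Every other competing feature takes each value on at least a fraction $\min(1/4,\nu_{\ell+1},\dots,\nu_{D-2})$ of the node's padding. For features of other patterns this follows from their fair roots. For descendants at depth D − 1 it holds because the walk misses them with probability at least 1/2.

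So, for the competitors, n times (2.5) has a bound independent of $\nu_\ell$. For the node's own feature, it is at least $\kappa'^2/(4\nu_\ell)$ when $\nu_\ell$ is small and H is large. At depth D − 1 it tends to infinity with H. Choose $\nu_{D-2},\dots,\nu_1$ successively small, and then H large. The greedy tree makes every intended split.

Further splits occur only in nodes consisting of padding, where all targets vanish. Every cell is a leaf, and every other leaf has target sum zero. □

### 2.2.5 Main Results

**Theorem 1 (Divergence with greedy trees).** *Fix either method of Section 2.1.1, all its parameters other than η and ε, and a depth D ≥ 6. There are constants $\kappa,\epsilon_0>0$ and a finite dataset with binary features such that:*

*(a) The greedy tree of depth D is Θ-weak for some Θ > 0, with $\mathcal F=\mathbb R^N$. In particular, classical boosting converges linearly to zero loss for every learning rate in (0, 1].*

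*(b) For every η ∈ (0, 1], every $0\le\epsilon\le\epsilon_0\inf_t\eta_t$ and every t, the adaptive method with these trees satisfies*

$$\boxed{\ \|y-F_t\|\ \ge\ \kappa\sum_{j<t}\eta_j .\ }$$

*Proof.* We add a countdown that launches the cycle in a round $t_0\ge t_*$. It uses coordinates $z_0,\dots,z_{t_0}$ with weights $1/4\le w_0<\dots<w_{t_0}\le1/2$, and a coordinate $z_*$ of weight one. The coordinates $z_0$ and $z_*$ have label Y, and the others have label zero. Take $Y\ge Y_*+S(t_0+4)$.

For each $t\le t_0$, add a phase with a single pattern, in which $d^1=z_t$ and

$$d^2=z_*-z_{t+1}\quad(t<t_0),\qquad d^2=\sum_{j=1}^{Q^9}u_j+B'-\sum_ka_k\quad(t=t_0).$$

Suppose the first t rounds use the first t of these patterns, where $t\le t_0$. Then $z_t$ has its first nonzero residual at time t. That residual is positive and at least a fixed multiple of $\inf_j\eta_j$. Its phase therefore has score $\sqrt{w_tZ_t}$, up to an error that vanishes with $\epsilon_0$.

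Earlier countdown phases have absolute score at most $\sqrt{w_{t-1}Z_t}$, by Lemma 1(a). Later ones have score zero, and the phases of the cycle have score o(1). Also $\langle s,d^2\rangle\ge1/2$ for pattern t. So the target is decisive for countdown phase t.

In round $t_0$ the coefficient of $d^2$ is λ(1 + o(1)), which launches the cycle. Afterwards, all countdown scores are at most $S/\sqrt2<0.9S$ in absolute value. By Lemma 3, each later target is decisive for the designated phase, provided the preceding rounds were regular. All margins are independent of the round and of η.

Build the dataset of Lemma 4 for these phases. By induction, the padding never moves, the countdown runs in order, and every later round is regular. Lemma 3 gives (b).

For (a), a greedy tree is an orthogonal projection of the target, and it fits at least as well as the best stump. Stumps span ℝᴺ, so compactness of the unit sphere gives Θ > 0. A classical step of size η ≤ 1 multiplies the loss by at most $1-\eta\Theta^2$. □

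The constant Θ in Theorem 1 may be tiny. To treat strong learners, we need samples whose targets stay large although they are fitted almost exactly.

**Lemma 5 (Carrier).** *Consider Adam-SPA-GBM with $\eta_t=1$. For each γ > 0 and all sufficiently small ε, there are coordinates of total weight one, with labels and a sequence of fits, such that*

$$\|s_t-h_t\|\le\gamma,\qquad|\,\|s_t\|-1|\le\gamma\qquad\text{for all }t.$$

*Moreover, $h_t=s_t$ from some time on, and this time does not depend on ε.*

*Proof.* By (2.1), any sequence of residuals is produced by the fits

$$h_t=\big[(2-c)r_t-(1-c)r_{t-1}-r_{t+1}\big]/c .\tag{2.6}$$

Put $b=\frac c{2(2-c)}-\epsilon$. If r alternates between b and −b, with $\hat v=b^2$, then $h_t=s_t$ and $|s_t|=b/(b+\epsilon)$.

For an integer n, prescribe $r_t=\sum_{k=t+1}^n(1-(1-c)^k)$ for t ≤ n. Then $h_t=1$ for t < n, and $r_t\ge c(n-t)$. By Lemma 1(b), $|s_t-1|\le\gamma/2$ until a bounded number of rounds before n, and $\hat v_n\le4S^4$.

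Hold r = 0 until $\hat v\le b^2$. This takes boundedly many rounds, since each multiplies $\hat v$ by at most β. Choose the next residual in [0, Sb] to make $\hat v=b^2$, and alternate between −b and b thereafter.

All these fits are bounded by a constant depending only on c and β. Outside an interval around n, whose length is bounded independently of n and ε, both $|s_t-h_t|$ and $||s_t|-1|$ are at most γ/2. Take many equally weighted coordinates whose intervals are disjoint. □

**Theorem 2 (The 1 − Θ² law).** *Consider Adam-SPA-GBM with constant step η > 0. Let Θ ∈ (0, 1) and $\mathcal F=\mathbb R^N$.*

*(a) For every c ∈ (0, 1], ε ≥ 0, dataset, Θ-weak learner and Δ > 0,*

$$\boxed{\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\frac{\#\{i:|r_{it}|\ge\Delta\}}N\ \le\ 1-\Theta^2+\frac{6S^3\eta/c+2\epsilon}\Delta .\ }$$

*In particular, $|r_{it}|\to\infty$ for at most (1 − Θ²)N samples.*

*(b) For every c ∈ (0, 1) and 0 < p < 1 − Θ², there is $\epsilon_0>0$ with the following property. Whenever $0\le\epsilon\le\epsilon_0\eta$, there are labels and a closed scalable class with minimal cosine angle at least Θ for which exact least-squares fits make at least pN residuals grow linearly in t.*

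*Proof of (a).* Let ψ ≥ 0 be the Huber function with $\psi'(x)=\max(-1,\min(1,x/\Delta))$, and put $\phi_t=\psi'(r_t)$. The fraction in the statement is at most $\|\phi_t\|^2$. An overline denotes an average over t < T.

We have $\|h_t\|\le S$. Multiply the inequality of Lemma 1(b) by $\phi_t/r_t\in[0,1/\Delta]$ and use (2.2). This gives

$$\|\phi_t\|^2\le\langle\phi_t,s_t\rangle+(2S^3\eta+\epsilon)/\Delta .$$

Since ψ′ is (1/Δ)-Lipschitz,

$$\|\psi(g_{t+1})\|_1\le\|\psi(g_t)\|_1-\eta\langle\psi'(g_t),h_t\rangle+\frac{\eta^2S^2}{2\Delta}.$$

By (2.2), $\|\psi'(g_t)-\phi_t\|\le\eta S(1-c)/(c\Delta)$. Telescoping therefore yields

$$\limsup_T\overline{\langle\phi,h\rangle}\le\frac{\eta S^2}{c\Delta}.$$

Weak learning gives

$$\langle\phi_t,s_t-h_t\rangle\le\tfrac12\|\phi_t\|^2+\tfrac12(1-\Theta^2)\|s_t\|^2 .$$

Finally, $\limsup_T\overline{\|s\|^2}\le1$ by Lemma 1(a). Combining these bounds proves the displayed inequality. Letting Δ → ∞ gives the last assertion.

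*Proof of (b).* Scaling the labels and ε reduces the problem to η = 1. Fix a rational $p'\in(p,1-\Theta^2)$. Choose the constants in this order:

1. Q large.
2. Integers K and W with W/(K + W) = p′, much larger than the total weight of the cycle.
3. A small rational γ.
4. A time $T\ge t_*$ beyond the time in Lemma 5.
5. $\epsilon_0$ small.

Below, ≈ and ≲ hide errors that vanish as γ and ε tend to zero, uniformly over the rounds. The symbol o(1) still refers to Q.

**Coordinates.** Besides the cycle, we use four groups.

- The carrier of Lemma 5, with total weight K.
- A *load* coordinate L, with weight W and label Y.
- A *code* $\{\pm1\}^{T+2}$, with equal weights totalling 1/10. Its coordinate functions are $\chi_0,\dots,\chi_{T+1}$, and its labels are $b\chi_0$. Put $\chi_{-1}=\chi_0$.
- For each t ≤ T, a *spare* coordinate with label zero and weight γ²/(T + 1).

**Prescribed fits.** For t ≤ T, define $h_t$ as follows. On the carrier, use Lemma 5. On the code, use (2.6) with $r_t=b\chi_t$, so that the target there is $\chi_t\,b/(b+\epsilon)$. For t = T, put −λ on every relay.

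The code contributes approximately $(1-c)/(20(2-c)^2)>0$ to $\langle s_t,h_t\rangle-\|h_t\|^2$. The carrier contributes approximately zero, and the relays contribute o(1). Spare t has not yet moved, so its target is zero. We can therefore choose its entry to make

$$\|h_t\|^2=\langle s_t,h_t\rangle .$$

All remaining entries are zero. Thus $h_t$ is the projection of $s_t$ onto the line $\mathbb Rh_t$. The spare entry has norm at most one, so it contributes at most Sγ to the inner product with any target.

Put Λ = 1/(20(2 − c)). For t, u ≤ T,

$$\langle s_t,h_u\rangle\approx K+\Lambda m_{tu}.$$

Here $m_{00}=1$, $m_{tt}=2-c$ for t ≥ 1, $m_{t,t-1}=-1$ and $m_{t,t+1}=-(1-c)$. All other entries vanish. For u ≠ t,

$$|m_{tu}|\le m_{uu},\qquad|m_{tu}|\le m_{tt}-\min(c,1-c).\tag{2.7}$$

**The class.** Take the lines $\mathbb Rh_0,\dots,\mathbb Rh_T$. For each pattern of the cycle, also take the subspace spanned by

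$$d^1-(\delta/W)L,\qquad d^2,\qquad d^3,\qquad\text{and all carrier coordinates.}$$

Least squares selects a line or subspace of largest gain.

In a round t ≤ T, line t has gain $\approx K+\Lambda m_{tt}$. By (2.7), another line u has gain $\lesssim K+\Lambda|m_{tu}|$, which is smaller. The cycle has not yet moved, so every pattern subspace has gain $\lesssim K+o(1)$. By induction the prescribed fits are selected, and round T launches the cycle.

In a later round, $|\langle s_t,h_u\rangle|\lesssim K+S/10+o(1)$, because $|h_u|\le1$ on the code. Also $\|h_u\|^2\ge K$. Every line therefore has gain at most K + S²/2. By Lemma 3, the designated subspaces have gain at least K + 0.8S², and they beat those of all other phases. Among them, least squares maximizes the positive numbers $\langle s,d^2\rangle$ and $\langle s,d^3\rangle$.

So every later round is regular and fits the carrier exactly, as Lemma 5 requires. In each of them the load receives the fit −(α + o(1))δ/W. Its residual grows linearly, and it accounts for more than a fraction p of the total weight.

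**The cosine angle.** In every round the selected gain is at least K(1 − γ)². By Lemma 2(a), the load's target is at most 1 + δ. Hence

$$\|s_t\|^2\le K(1+\gamma)^2+W(1+\delta)^2+O(Q^{24}).$$

Since 1 − p′ > Θ², our choices make the selected gain strictly larger than $\Theta^2\|s_t\|^2$.

Pass to the twinned dataset. Add to the class the cone

$$\mathcal C=\{h:\|\Pi_{\mathcal U}h\|\le\Theta\|h\|\},$$

where $\Pi_{\mathcal U}$ is the projection onto $\mathcal U$. All targets lie in $\mathcal U$, so a line in $\mathcal C$ has gain at most $\Theta^2\|s_t\|^2$ and is never selected.

A vector outside $\mathcal C$ makes an angle less than arccos Θ with $\mathcal U$. Rotating it toward $\mathcal U^\perp\ne\{0\}$ by at most arccos Θ brings it into $\mathcal C$. The enlarged class thus has minimal cosine angle at least Θ on all of ℝᴺ. □

The last result uses the residual correction of Grubb and Bagnell [3]. Start from $e_0=0$, fit $h_t$ to $s_t+e_t$, and set $e_{t+1}=e_t+s_t-h_t$. The proof combines Lemma 1 with the usual virtual-iterate argument [13].

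**Theorem 3 (The corrected method minimizes absolute error).** *Run corrected Adam-SPA-GBM with constant step and a Θ-weak learner, where Θ ∈ (0, 1] and $\mathcal F$ may be a proper subspace. Then*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|y-F_t\|_1\ \le\ \min_{F\in\mathcal F}\|y-F\|_1+\frac{7S^3\eta}{c\,\Theta^2}+\epsilon .$$

*For Θ = 1, the bound also holds without correction.*

*Proof.* Weak learning gives $\|\Pi e_{t+1}\|\le\sqrt{1-\Theta^2}\,(\|\Pi e_t\|+S)$. Hence $\|\Pi e_t\|$ and $\|h_t\|$ are at most $V=2S/\Theta^2$.

The sequence $\tilde g_t=g_t-\eta\Pi e_t$ satisfies $\tilde g_{t+1}=\tilde g_t-\eta\Pi s_t$. By (2.2), $\|\tilde g_t-r_t\|\le\eta V/c$. Let $r^*$ be the residual of a minimizer. Since $\tilde g_t-r^*\in\mathcal F$,

$$\|\tilde g_{t+1}-r^*\|^2\le\|\tilde g_t-r^*\|^2-2\eta\langle s_t,\tilde g_t-r^*\rangle+\eta^2S^2 .$$

Telescoping gives $\limsup_T\overline{\langle s,r-r^*\rangle}\le\eta S^2/2+\eta SV/c$. Lemma 1 gives

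$$\langle s_t,r_t\rangle\ge\|r_t\|_1-2S^2\eta V-\epsilon,\qquad\limsup_T\overline{\langle s,r^*\rangle}\le\|r^*\|_1 .$$

Adding these bounds proves the claim. If Θ = 1, then $\Pi e_t=0$ and the correction has no effect. □

**Remark 1 (Θ = 1 does not rescue the squared loss).** Take constant learners and labels (0, 0, 0, Y) with Y > 0. Then $\|y-F\|_1\ge Y/4+|F|/2$. By Theorem 3, the time average of $|F_t|$ is asymptotically O(η + ε), whereas the least-squares solution is Y/4.

**Remark 2 (A restriction on ε is necessary).** Consider uncorrected Adam-SPA-GBM with c = 1, constant step η < 2ε, and a Θ-weak learner with $\mathcal F=\mathbb R^N$. Then $r_t\to0$. To see this, use a potential of the kind familiar from reweighted least squares [14]:

$$\Phi(r,x)=\frac{r^2}{2(x+\epsilon)}+\int_0^x\frac{u^2\,du}{2(u+\epsilon)^2},\qquad x=\sqrt{\hat v}.$$

Updating r lowers the sample mean of Φ by at least $\eta(1-\frac\eta{2\epsilon})\|h_t\|^2$. Updating x moves it toward |r|, which cannot raise Φ because $\partial_x\Phi$ has the sign of $x^2-r^2$. Thus $h_t\to0$, so $s_t\to0$. Since Φ stays bounded, so does $\hat v_t$, and $r_t\to0$ follows.

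# Chapter 3

# Conclusion

Per-sample second-moment normalization changes what boosting can guarantee. With a small stabilizer, both adaptive methods of [1] can diverge on exactly fittable data with greedy trees of depth at least six. For constant-step Adam-SPA-GBM with a spanning class, a weak learner of strength Θ protects a fraction Θ² of the samples from divergence, and in the worst case no more. Error correction restores a guarantee for this method, but for the absolute error.

The examples are worst-case constructions. They are very large, they depend on the second-moment and averaging parameters, and they use exact arithmetic and exact symmetries. We have not optimized $\epsilon_0$ and do not claim that it covers the ratios ε/η in the experiments of [1]. It remains open whether trees of depth below six can diverge, what the exact threshold in ε/η is, and whether the 1 − Θ² law holds for the schedule-free method.
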